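# Realizability in Interaction Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Apt, Witzel and Zvesper, players forward facts along a commonly known hypergraph. We ask whether a given epistemic formula is true at some state of some finite hypergraph, which may contain any number of unnamed players. We show that this is undecidable, already for one fact, ten named players and hyperarcs of size at most three. The formulas valid in all finite hypergraphs therefore have no effective axiomatization. The problem becomes decidable if hyperarcs have size at most two, if the hypergraph is unknown to the players, if forwarding is forbidden, or if the formula is a Boolean combination of positive formulas.

## 1 Introduction

Apt, Witzel and Zvesper (2009), henceforth AWZ, study players who broadcast facts to the groups of a hypergraph. When facts may be forwarded, a player who knows the hypergraph can reason about the route by which a fact reached him. This route may pass through players in whom we have no interest. So the truth of a formula depends on players it does not mention.

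For example, suppose that initially only player $o$ knows the fact $p$, and consider
$$K_i p\wedge\neg K_oK_i p .$$
If $o$ and $i$ are alone, this formula is never true, since $i$ can learn $p$ only from $o$. It becomes true when a third player relays $p$ from $o$ to $i$. We call the named players *principals* and all others *outsiders*.

This raises a design question. Given a specification of what the principals should and should not know, can we add outsiders and choose a hypergraph so that the specification holds at some state? Dually, which formulas hold whatever the surrounding network is?

We prove that for finite networks the question is undecidable. One fact, ten principals and groups of at most three players suffice. The players run no program and messages carry nothing but this one fact, so the difficulty comes entirely from reasoning about routes.

We also prove that each of the following restrictions makes the question decidable, for any number of principals and facts:

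- communication is point-to-point, so the group size three above is optimal;
- the hypergraph is unknown to the players;
- facts are told but not forwarded;
- no negation occurs inside a knowledge operator.

In the last case the number of outsiders needed is bounded independently of the formula.

Section 2 recalls the framework. Section 3 obtains the decidability results by merging outsiders. Section 4 proves undecidability, using conversations of two outsiders overheard by a principal. Related work is discussed in Section 5 and open questions in Section 6.

## 2 Preliminaries

A ***vocabulary*** consists of a finite set $P$ of ***principals*** and a finite non-empty set $At$ of facts. Each fact $p$ has an ***owner*** $o(p)\in P$. A ***network*** is a finite set $N\supseteq P$ of players together with a set $H$ of non-empty subsets of $N$, the ***hyperarcs***. Its ***rank*** is the largest size of a hyperarc. The players in $N\setminus P$ are ***outsiders***. They own no facts. This loses nothing, since the definitions below treat each fact separately.

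A ***message*** is a triple $(i,A,p)$ with $i\in A\in H$ and $p\in At$. We call it a $p$-message with *sender* $i$ and *audience* $A$. For a set $M$ of messages and $U\subseteq N$, let $\mathit{Reach}_p(U,M)$ be the least superset of $U$ that is closed under the $p$-messages of $M$: if it contains the sender, it contains the audience. This operation distributes over unions in $U$.

For a set $V\subseteq At$ of true facts, the set of players ***informed*** of $p$ is
$$I_p(V,M):=\begin{cases}\mathit{Reach}_p(\{o(p)\},M)&\text{if }p\in V,\\ \emptyset&\text{otherwise.}\end{cases}$$
The pair $(V,M)$ is a ***state*** if the sender of each $p$-message in $M$ is informed of $p$. By taking shortest chains of messages, one sees that these are exactly the $H$-compliant states of AWZ, Section 4.

For $S\subseteq P$, let $M_S$ consist of the messages in $M$ whose audience includes $S$. In particular $M_\emptyset=M$. We write $M_i$ for $M_{\{i\}}$, and $V_i$ for the set of facts in $V$ owned by $i$. The ***view*** of $i$ is $(V_i,M_i)$. Two states are related by $\sim_i$ if $i$ has the same view in both, and $\sim_G$ is the transitive closure of $\bigcup_{i\in G}\sim_i$.

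Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid C_G\varphi\qquad(p\in At,\ \emptyset\ne G\subseteq P).$$
A fact holds at $(V,M)$ if it belongs to $V$. The formula $C_G\varphi$ holds if $\varphi$ holds at all $\sim_G$-related states of the same network. We write $K_i$ for $C_{\{i\}}$ and $\hat K_i$ for $\neg K_i\neg$.

A formula is ***positive*** if it contains no negation. It is ***$i$-local*** if it is a Boolean combination of formulas $K_i\psi$. The truth of an $i$-local formula depends only on the view of $i$.

A formula is ***realizable*** in a class of networks if it holds at some state of some network in the class. It is ***valid*** in the class if its negation is not realizable there.

AWZ consider two further settings. Under ***telling***, only $o(p)$ may send $p$-messages. An ***unknown hypergraph*** is modelled by the complete hypergraph on $N$. Unless telling is mentioned, we allow forwarding.

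We need two simple observations. Part (i) of the first is Lemma 4.5 of AWZ.

**Fact 2.1.**

(i) *A state $s$ satisfies $K_ip$ iff $i\in I_p(s)$.*

(ii) *The componentwise union of two states is a state.*

*Proof.* (i) In a state, $I_p$ consists of the owner, if $p$ is true, and the audiences of the $p$-messages. So whether $i\in I_p$ depends only on the view of $i$, and $i\in I_p$ implies that $p$ is true. If $i\notin I_p$, deleting $p$ and all $p$-messages gives a state with the same view for $i$.

(ii) The set $I_p(V,M)$ is monotone in $V$ and $M$. ∎

**Lemma 2.2.** *For $|G|\ge2$ and states $(V,M)$ and $(V',M')$,*
$$(V,M)\sim_G(V',M')\quad\text{iff}\quad M_G=M'_G .$$

*Proof.* ($\Rightarrow$) Each $\sim_i$ with $i\in G$ preserves $M_G$.

($\Leftarrow$) By passing through the union, we may assume $V\subseteq V'$ and $M\subseteq M'$. First add the missing facts one at a time. Then add the missing messages one at a time, always choosing one whose sender is already informed. Such a message exists as long as any is missing. Otherwise the current informed sets would be closed under $M'$, and would thus contain the senders of all its messages.

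Each step leads to a state and leaves the view of some member of $G$ unchanged. Indeed, a fact has only one owner, and no missing message is addressed to all of $G$. ∎

## 3 Merging

In this section $\pi$ denotes a map that identifies some outsiders with each other and fixes the principals. It acts on messages by $\pi(i,A,p):=(\pi(i),\pi(A),p)$. Note that $\pi(A)\cap P=A\cap P$, and that for $A\in H$ every message with audience $\pi(A)$ has a preimage.

Call a network ***reduced*** if every hyperarc contains a principal. Outsiders who can talk among themselves behave like a single player, so reduced networks suffice.

**Lemma 3.1.** *Let $\pi$ collapse each connected component of the hypergraph $\{A\in H\mid A\cap P=\emptyset\}$ on the outsiders, and let*
$$\bar H:=\{\pi(A)\mid A\in H,\ A\cap P\neq\emptyset\}.$$
*For a state $s=(V,M)$ of $H$, let $\bar s$ consist of $V$ and the images of those messages of $M$ whose audience meets $P$. Then $\bar s$ is a state of $\bar H$ that satisfies the same formulas as $s$.*

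*Proof.* The map $\pi$ is constant on each audience disjoint from $P$. Hence $\pi(I_p(s))\subseteq I_p(\bar s)$, and $\bar s$ is a state. The map $s\mapsto\bar s$ preserves the facts and the relations $\sim_i$ for $i\in P$. By structural induction, it remains to show that whenever $\bar s\sim_i u=(V',L)$, there is a state $t\sim_i s$ with $\bar t=u$.

Let $t$ have valuation $V'$ and the following messages:

1. those of $M_i$;
2. all preimages of messages in $L\setminus L_i$;
3. all messages $(j,A,p)$ with $A\cap P=\emptyset$ and $\pi(j)\in I_p(u)$.

Then $i$ has the same view in $t$ as in $s$, and $\bar t=u$.

To see that $t$ is a state, fix $p\in V'$. (For other facts $t$ has no messages.) Let $J$ be the set of players of $\bar H$ whose entire preimage lies in $I_p(t)$. It contains $o(p)$. If a $p$-message of $L$ has its sender in $J$, then a preimage of this message in $t$ informs some member of each class in its audience. The messages of the third kind inform the remaining members.

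So $J$ is closed under the $p$-messages of $L$, and $I_p(u)\subseteq J$. The sender of any $p$-message of $t$ is mapped into $I_p(u)$, and is therefore informed in $t$. ∎

**Corollary 3.2.** *With an unknown hypergraph, and also under telling, every realizable formula is realizable with at most one outsider. So in both settings realizability is decidable.*

*Proof.* All complete hypergraphs with at least one outsider have the same reduction $\bar H$. Every state of $\bar H$ is a state of the complete hypergraph with one outsider, and is its own image. So the first claim follows from Lemma 3.1.

Under telling, let $\pi$ identify all outsiders, and repeat the proof of Lemma 3.1 using only messages of the first two kinds. All senders are now owners of true facts, so all pairs constructed are states.

In both settings only finitely many finite models remain to be checked. ∎

Next we consider point-to-point communication. The argument covers a larger class.

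**Theorem 3.3.** *Realizability is decidable in the class of networks of rank at most two. It is also decidable in the class of networks in which no hyperarc contains a principal together with two outsiders.*

*Proof.* Both classes are closed under the reduction of Lemma 3.1. So we may assume that every hyperarc is either a subset of $P$ or has the form $S\cup\{x\}$, with $\emptyset\ne S\subseteq P$ and $x$ an outsider.

Take the outsiders to be natural numbers. We translate the problem into the weak monadic second-order theory of the natural numbers with successor, which is decidable (Büchi, 1960).

A network is described by its hyperarcs inside $P$, for which there are finitely many possibilities, and by the finite sets $U_S:=\{x\mid S\cup\{x\}\in H\}$. A pair $(V,M)$ is described by:

- finitely many truth values, for the facts and the messages inside $P$;
- for each $S$ and $p$, the set of $x\in U_S$ such that $(x,S\cup\{x\},p)\in M$;
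- for each $S$, $p$ and $i\in S$, the set of $x\in U_S$ such that $(i,S\cup\{x\},p)\in M$.

Membership in $I_p$ is expressed by quantifying over closed sets of players, so being a state is expressible. The relation $\sim_i$ says that certain components of two descriptions are equal. By Lemma 2.2, so does $\sim_G$.

Hence truth at a state can be expressed, by induction on the formula. Finally, we quantify existentially over the network and the state. For the first class we add the evident condition on the rank. ∎

We now allow arbitrary networks and restrict the formulas instead. One would like to use Lemma 4.9 of AWZ, which says that positive formulas remain true when messages are added. However, with forwarding this fails.

**Example 3.4.** Let $H$ be the cycle with edges $\{o,j\},\{j,i\},\{i,k\},\{k,o\}$, where $o$ owns the true fact $p$. Write $x\to y$ for $(x,\{x,y\},p)$.

With the messages $o\to j$ and $j\to i$, the formula $K_iK_oK_jp$ holds, since $i$ knows that $j$ can have learned $p$ only from $o$. Now add $i\to j$, $i\to k$ and $k\to i$. Then $i$ considers possible the state in which $o\to j$ is replaced by $o\to k$. There $K_oK_jp$ is false.

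The next proof does not use monotonicity. It adapts the filtration method of Fischer and Ladner (1979) to the set of players.

**Theorem 3.5.** *For every state $s$ of a network, there is a state satisfying the same positive formulas in a network of no larger rank with at most*
$$2^{\,|At|\cdot 2^{2|P|+1}}$$
*outsiders.*

*Proof.* By Lemma 3.1 we may assume that the network $H$ is reduced. Let $s=(V,M)$. For non-empty $T\subseteq P$, let $N_T$ be the union of the hyperarcs $A$ with $A\cap P=T$.

A *basic set* is a set $\mathit{Reach}_p(U,M_S)$, where $p\in At$, $S\subseteq P$, and $U$ is either a singleton subset of $P$ or one of the $N_T$. There are at most $|At|\cdot2^{2|P|+1}$ basic sets. Let $\pi$ identify outsiders that belong to the same basic sets. We show that $s$ and $\pi(s):=(V,\pi(M))$, in the network $\pi(H)$, satisfy the same positive formulas.

The map $\pi$ sends states to states and preserves the facts and each $\sim_i$. By structural induction, for every state $t$, each positive formula true at $\pi(t)$ is true at $t$. This gives one direction.

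For the converse we lift states of $\pi(H)$ to $H$. Call $(S,u)$ *admissible* if $S\subseteq P$ and $u=(V',L)$ is a state of $\pi(H)$ with $L_S=\pi(M_S)$. Say that $u$ *uses* $(T,p)$ if $L$ contains a $p$-message whose audience meets $P$ exactly in $T$. Put
$$\lambda_S(u):=\bigl(V',\ M_S\cup\{(j,A,p)\mid j\in A\in H,\ S\not\subseteq A,\ u\text{ uses }(A\cap P,p)\}\bigr).$$
We call the messages in the second set *new*. Every message of $L$ has a preimage in $\lambda_S(u)$.

*Claim 1. If $(S,u)$ is admissible, then $\lambda_S(u)$ is a state.*

If $p\notin V'$, then $L$ has no $p$-messages, and so neither has $\lambda_S(u)$. So let $p\in V'$ and $I:=I_p(\lambda_S(u))$. Let $\mathcal T$ be the set of those $T$ such that $S\not\subseteq T$, $u$ uses $(T,p)$, and $N_T$ meets $I$.

For $T\in\mathcal T$ we have $N_T\subseteq I$. Indeed, an informed member of $N_T$ sends a new message that informs the non-empty set $T$, and the members of $T$ send new messages to all of $N_T$. It follows that
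$$I=\mathit{Reach}_p\Bigl(\{o(p)\}\cup\bigcup_{T\in\mathcal T}N_T,\ M_S\Bigr),$$
because the right-hand side is included in $I$ and is therefore closed under the new $p$-messages as well. So $I$ is a union of basic sets, and $I=\pi^{-1}(\pi(I))$.

Since each message of $L$ has a preimage in $\lambda_S(u)$, the set $\pi(I)$ is closed under the $p$-messages of $L$. Hence $I_p(u)\subseteq\pi(I)$.

Now consider a $p$-message of $\lambda_S(u)$. If it lies in $M_S$, then its image lies in $L$. So its sender is mapped into $I_p(u)$ and belongs to $I$. If it is new, with audience $A$, then $T:=A\cap P$ is included in $I_p(u)$ and thus in $I$. So $T\in\mathcal T$ and $A\subseteq I$. This proves Claim 1.

*Claim 2. If $(S,u)$ is admissible and $u\sim_i u'$, then $(S\cup\{i\},u')$ is admissible and $\lambda_S(u)\sim_i\lambda_{S\cup\{i\}}(u')$.*

The states $u$ and $u'$ have the same messages addressed to $i$, which gives admissibility. They also agree on the facts of $i$, and they use the same pairs $(T,p)$ with $i\in T$. Finally, for $i\in A$ we have $S\subseteq A$ iff $S\cup\{i\}\subseteq A$. So $i$ has the same view in both lifts. This proves Claim 2.

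Thus every $\sim_G$-path from $u$ lifts to a $\sim_G$-path from $\lambda_S(u)$. By structural induction, simultaneously for all admissible pairs, each positive formula true at $\lambda_S(u)$ is true at $u$. It remains to note that $(\emptyset,\pi(s))$ is admissible and $\lambda_\emptyset(\pi(s))=s$. ∎

**Corollary 3.6.** *For Boolean combinations of positive formulas, realizability is decidable in the class of all networks and in the class of networks of rank at most $r$, for each $r$. Over a fixed vocabulary there are only finitely many positive formulas up to equivalence in all networks.*

*Proof.* By Theorem 3.5, both questions are determined by a computable finite list of networks and states. ∎

## 4 Overhearing

We now allow what Theorem 3.3 excludes: a principal may be present when two outsiders talk. The vocabulary of this section has ten principals,
$$o,\quad a,b,c,d,\quad e,z_0,z_1,z_2,z_3,$$
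and a single fact $p$, owned by $o$. We omit $p$ from messages.

All formulas below are built from the formulas $K_jp$ by Boolean connectives and operators $K_j$, always with $j\ne o$. Their truth depends only on the messages, so we identify a state with its set $M$ of messages. For $j\neq o$, the formula $K_jp$ holds iff $M_j\ne\emptyset$.

A ***rule*** is a non-empty set $W$ of maps $\{0,\dots,k-1\}^2\to\{0,1\}$, for some $k$. A ***solution*** of $W$ is a map $f:\mathbb N^2\to\{0,1\}$ such that each window $(u,v)\mapsto f(x+u,y+v)$ belongs to $W$. It is ***periodic*** if for some $n\geq1$ it has period $n$ in each argument.

**Lemma 4.1.** *The set of rules without a periodic solution is not recursively enumerable.*

*Proof.* Its complement is recursively enumerable, so it suffices to prove undecidability. Gurevich and Koryakov (1972) proved that it is undecidable whether a finite set of Wang tiles admits a tiling of the plane that is periodic in both directions.

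Code tile $t\in\{1,\dots,q\}$ by the horizontal word $110\,0^{t-1}\,1\,0^{q-t}\,0$, of length $m=q+4$. In a concatenation of codes, $11$ occurs only at the start of a code. Impose two conditions:

- Among any $m$ consecutive positions of a row, there is one where $11$ starts.
- If $11$ starts at $(x,y)$, then codes start at $(x,y)$, $(x+m,y)$ and $(x,y+1)$, and the latter two tiles fit to the right of and above the first, respectively.

These conditions define a rule with $k=2m$. (If they allow no window, there is no tiling.) The code of a periodic tiling is a periodic solution. Conversely, decoding a periodic solution from any occurrence of $11$ gives a periodic tiling. ∎

We first explain how a formula can force a grid in an arbitrary network. Let $\rho_0,\rho_1$ be $c$-local formulas, let $\gamma_0,\gamma_1$ be $d$-local formulas, and let $\alpha$ be an $a$-local formula. They will be chosen later. Put $\alpha^1:=\alpha$, $\alpha^0:=\neg\alpha$, and
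$$\rho'_\delta:=\rho_\delta\wedge\neg K_dp,\qquad \gamma'_\delta:=\gamma_\delta\wedge\neg K_cp,\qquad \mathit{cell}:=\rho_0\wedge\gamma_0,$$
$$\mathsf X\psi:=K_a\bigl(\rho_1\wedge\gamma_0\to K_b(\mathit{cell}\to\psi)\bigr),\qquad
\mathsf Y\psi:=K_a\bigl(\rho_0\wedge\gamma_1\to K_b(\mathit{cell}\to\psi)\bigr).$$
For a rule $W$, let $\Phi_W$ be the conjunction of
$$\neg K_cp\wedge\neg K_dp, \tag{1}$$
$$\hat K_d\rho'_0\ \wedge\ K_d\bigl((\rho'_0\to\hat K_a\rho'_1)\wedge(\rho'_1\to\hat K_b\rho'_0)\bigr), \tag{2}$$
$$\hat K_c\gamma'_0\ \wedge\ K_c\bigl((\gamma'_0\to\hat K_a\gamma'_1)\wedge(\gamma'_1\to\hat K_b\gamma'_0)\bigr), \tag{3}$$
$$K_dK_c\Bigl(\mathit{cell}\to\bigvee_{w\in W}\ \bigwedge_{u,v<k}\mathsf X^u\mathsf Y^v\alpha^{w(u,v)}\Bigr). \tag{4}$$

**Lemma 4.2.** *If $\Phi_W$ holds at a state of some network, then $W$ has a periodic solution.*

*Proof.* Let $\Phi_W$ hold at $M$. By (1), at $M$ the operator $K_d$ ranges over all states in which $d$ is uninformed, and likewise for $K_c$. So (2) and (3) provide sequences of states
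$$R_0\sim_aR'_0\sim_bR_1\sim_aR'_1\sim_b\cdots,\qquad S_0\sim_aS'_0\sim_bS_1\sim_aS'_1\sim_b\cdots,$$
where $R_x,R'_x,S_y,S'_y$ satisfy $\rho'_0,\rho'_1,\gamma'_0,\gamma'_1$, respectively. Choose $R_{x+1}$ as a function of $R_x$, and $S_{y+1}$ as a function of $S_y$. The network is finite, so the sequences $(R_x)$ and $(S_y)$ are eventually periodic.

By Fact 2.1, the union of a state from the first sequence and a state from the second is a state. In this union, $c$ has the same view as in the first state, because he is uninformed in the second. Likewise $d$ has the same view as in the second state.

By locality, $R_x\cup S_y$ therefore satisfies $\mathit{cell}$, and $R'_x\cup S_y$ satisfies $\rho_1\wedge\gamma_0$. Moreover,
$$R_x\cup S_y\ \sim_a\ R'_x\cup S_y\ \sim_b\ R_{x+1}\cup S_y .$$
So if $\mathsf X\psi$ holds at $R_x\cup S_y$, then $\psi$ holds at $R_{x+1}\cup S_y$. In the same way, if $\mathsf Y\psi$ holds at $R_x\cup S_y$, then $\psi$ holds at $R_x\cup S_{y+1}$.

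Let $f(x,y)$ be the truth value of $\alpha$ at $R_x\cup S_y$. Since $M\sim_dR_x\sim_cR_x\cup S_y$, formula (4) shows that $f$ is a solution of $W$. A suitable translate of $f$ is periodic. ∎

For the converse we construct a network $H_f$ from a map $f:\mathbb Z_n^2\to\{0,1\}$.

Arrange $a,c,b,d$ in a cycle and call the four adjacent pairs ***lines***. The lines $ac$ and $bd$ are *outgoing*, and the lines $bc$ and $ad$ are *incoming*. Each of the four players $i$ lies on one outgoing line $\mathit{out}(i)$ and one incoming line $\mathit{in}(i)$. For each line $\ell$ and each $x\in\mathbb Z_n$ there is an outsider $\ell_x$.

The principals in $Z:=\{e,z_0,z_1,z_2,z_3\}$ are ***helpers***. A ***test*** is one of the following seven triples $(i,z,Q)$, where $Q\subseteq\mathbb Z_n^2$.

| $i$ | $\mathit{out}(i)$ | $\mathit{in}(i)$ | $z$ | $(x,y)\in Q$ iff |
|---|---|---|---|---|
| $c$ | $ac$ | $bc$ | $z_0$ | $y=x$ |
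| $c$ | $ac$ | $bc$ | $z_1$ | $y=x+1$ |
| $c$ | $ac$ | $bc$ | $z_2$ | $y\ne x$ |
| $d$ | $bd$ | $ad$ | $z_0$ | $y=x$ |
| $d$ | $bd$ | $ad$ | $z_1$ | $y=x-1$ |
| $d$ | $bd$ | $ad$ | $z_2$ | $y\ne x$ |
| $a$ | $ac$ | $ad$ | $z_3$ | $f(x,y)=1$ |

Note that distinct tests with the same helper have no line in common. The hyperarcs of $H_f$ are:

- $\{o,a,c\}$, $\{o,b,d\}$ and $\{o,e\}$;
- $A(\ell,x):=\ell\cup\{\ell_x\}$, for each line $\ell$ and each $x$;
- $\{e,\ell_x\}$, for each incoming line $\ell$ and each $x$;
- $\{z,\mathit{out}(i)_x,\mathit{in}(i)_y\}$, for each test $(i,z,Q)$ and each $(x,y)\in Q$.

So $H_f$ has rank three. For a state of $H_f$ and a line $\ell$, define
$$\mathit{Told}(\ell):=\{x\mid\text{a member of }\ell\text{ sends a message to }A(\ell,x)\},$$
$$\mathit{Heard}(\ell):=\{x\mid \ell_x\text{ sends a message to }A(\ell,x)\}\setminus \mathit{Told}(\ell).$$
An outgoing line $\ell$ is ***ready*** if the state contains $(o,\{o\}\cup\ell)$ and $\mathit{Heard}(\ell)=\emptyset$. These three notions are determined by the view of either member of $\ell$.

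An informed outsider must receive a message from someone else. Every hyperarc containing $\ell_x$, other than $A(\ell,x)$, contains a helper. Consequently:

(†) If $x\in\mathit{Heard}(\ell)$, then the state contains a message, not sent by $\ell_x$, whose audience contains $\ell_x$ and a helper.

Let $\mathit{help}:=\bigvee_{z\in Z}K_zp$.

**Lemma 4.3.** *Let $j\in\{a,b,c,d\}$ and let $M$ be a state of $H_f$ containing $(o,\{o\}\cup\mathit{out}(j))$. Then $K_j\mathit{help}$ holds at $M$ iff $\mathit{Heard}(\mathit{out}(j))\cup\mathit{Heard}(\mathit{in}(j))\ne\emptyset$.*

*Proof.* ($\Leftarrow$) Apply (†) to each state with the same view for $j$.

($\Rightarrow$) If both sets are empty, then $M_j\cup\{(o,\{o,a,c\}),(o,\{o,b,d\})\}$ is a state. It gives $j$ the same view, and no helper is informed in it. ∎

For a test $(i,z,Q)$, let $j$ be the other member of $\mathit{out}(i)$, and let $i^*$ be the player opposite to $i$ on the cycle. Define
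$$\mathit{quiet}:=\neg K_{i^*}p\wedge\bigwedge_{z'\in Z\setminus\{z\}}\neg K_{z'}p,$$
$$T_{i,z}:=K_i\mathit{help}\ \wedge\ \hat K_i\bigl(\mathit{quiet}\wedge K_z(\mathit{quiet}\to\neg K_j\mathit{help})\bigr).$$
Informally, $i$ considers it possible that whatever he heard on his incoming line came from his outgoing line, through conversations overheard by $z$. The subformula beginning with $K_z$ is needed because $z$, once informed, could pass the fact on to other outsiders himself.

We write $Q[X]$ for $\{y\mid (x,y)\in Q\text{ for some }x\in X\}$.

**Lemma 4.4.** *For each test $(i,z,Q)$, the formula $T_{i,z}$ holds at a state $M$ of $H_f$ iff $\mathit{out}(i)$ is ready and*
$$\emptyset\ne\mathit{Heard}(\mathit{in}(i))\subseteq Q[\mathit{Told}(\mathit{out}(i))].$$

*Proof.* Write $\ell:=\mathit{out}(i)$ and $\ell':=\mathit{in}(i)$. Consider a non-empty state satisfying $\mathit{quiet}$. It contains a message sent by $o$. This must be $(o,\{o\}\cup\ell)$, since the other hyperarcs of $o$ contain $i^*$ or $e$. Also $\mathit{Heard}(\mathit{in}(j))=\emptyset$, since $\mathit{in}(j)=\{j,i^*\}$. So Lemma 4.3 gives:

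(‡) In a non-empty quiet state, $\neg K_j\mathit{help}$ holds iff $\mathit{Heard}(\ell)=\emptyset$ iff $\ell$ is ready.

($\Rightarrow$) Let $L\sim_iM$ witness the second conjunct of $T_{i,z}$. By the first conjunct, $L$ satisfies $\mathit{help}$ and is thus non-empty. Since $L\sim_zL$, it satisfies $\neg K_j\mathit{help}$. By (‡), $\ell$ is ready in $L$, and hence in $M$. Lemma 4.3 applied to $i$ now gives $\mathit{Heard}(\ell')\neq\emptyset$.

Take $y\in\mathit{Heard}(\ell')$. The only informed helper in $L$ is $z$. So by (†), $L$ contains a message with audience $\{z,\ell_x,\ell'_y\}$ for some $x$ with $(x,y)\in Q$. Thus $\ell_x$ is informed, and
$$L':=L\cup\{(\ell_x,A(\ell,x))\}$$
is a state. It is quiet and $L'\sim_zL$, so it satisfies $\neg K_j\mathit{help}$. By (‡), $\mathit{Heard}(\ell)=\emptyset$ in $L'$. Hence $x\in\mathit{Told}(\ell)$ in $L'$, and so also in $L$ and in $M$.

($\Leftarrow$) The first conjunct holds by Lemma 4.3. For each $y\in\mathit{Heard}(\ell')$ choose $x(y)\in\mathit{Told}(\ell)$ with $(x(y),y)\in Q$. Let
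$$L:=M_i\cup\bigl\{(\ell_{x(y)},\{z,\ell_{x(y)},\ell'_y\})\mid y\in\mathit{Heard}(\ell')\bigr\}.$$
In $L$ the following players are informed in turn:

1. the members of $\ell$, by $o$;
2. the $\ell_x$ with $x\in\mathit{Told}(\ell)$;
3. the $\ell'_y$ with $y\in\mathit{Heard}(\ell')$;
4. both members of $\ell'$, since $\mathit{Heard}(\ell')\ne\emptyset$;
5. the $\ell'_y$ with $y\in\mathit{Told}(\ell')$.

Since $\mathit{Heard}(\ell)=\emptyset$, this accounts for all senders other than $o$. So $L$ is a state. It is quiet, and $L\sim_iM$.

Let $L'\sim_zL$ be quiet. Then $L'$ is non-empty, and its messages addressed to helpers are exactly those of $L_z$. Any of these whose audience contains some $\ell_x$ is sent by that $\ell_x$. By (†), $\mathit{Heard}(\ell)=\emptyset$ in $L'$. By (‡), $L'$ satisfies $\neg K_j\mathit{help}$. ∎

We can now fix the formulas used in $\Phi_W$. For $\delta\in\{0,1\}$ put
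$$\rho_\delta:=T_{c,z_\delta}\wedge K_cK_a\neg(T_{c,z_0}\wedge T_{c,z_2}),$$
$$\gamma_\delta:=T_{d,z_\delta}\wedge K_dK_b\neg(T_{d,z_0}\wedge T_{d,z_2}),$$
$$\alpha:=T_{a,z_3}.$$
They are local as required, and they do not depend on $n$ or $f$.

**Lemma 4.5.** *At every state of $H_f$:*

(i) *$\rho_\delta$ holds iff $ac$ is ready and, for some $x$, $\mathit{Told}(ac)=\{x\}$ and $\mathit{Heard}(bc)=\{x+\delta\}$;*

(ii) *$\gamma_\delta$ holds iff $bd$ is ready and, for some $y$, $\mathit{Heard}(ad)=\{y\}$ and $\mathit{Told}(bd)=\{y+\delta\}$.*

*Proof.* (i) By Lemma 4.4 it suffices to consider a state $M$ in which $ac$ is ready and $X:=\mathit{Told}(ac)$ is non-empty, and to show that the second conjunct of $\rho_\delta$ holds iff $|X|=1$.

Suppose $X=\{x\}$. Both $\sim_c$ and $\sim_a$ preserve $X$. At any state so reached, $T_{c,z_0}\wedge T_{c,z_2}$ would make $\mathit{Heard}(bc)$ a non-empty subset of both $\{x\}$ and its complement. So the second conjunct holds.

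Suppose $X$ contains distinct $x$ and $x'$. Add to $M_a$ all messages of $H_f$ with sender $o$ or $e$, and the message $(bc_x,A(bc,x))$. Then $a,b,c,d,e$ and all outsiders of incoming lines are informed. As $ac$ is ready, the result is a state, and it gives $a$ the same view as $M$. In it $\mathit{Heard}(bc)=\{x\}$. So $T_{c,z_0}$ holds there because $x\in X$, and $T_{c,z_2}$ holds because $x'\in X$. Hence the second conjunct fails at $M$.

(ii) The same argument applies with $d,b,bd,ad$ in place of $c,a,ac,bc$. ∎

**Lemma 4.6.** *If $f$ is a solution of $W$ with period $n$, viewed as a map on $\mathbb Z_n^2$, then $\Phi_W$ holds at the empty state of $H_f$.*

*Proof.* Formula (1) is clear. For (2) and (3) we use the following states. For an outgoing line $\ell$, with a fixed member $i$, let
$$\mathit{tell}(\ell,x):=\{(o,\{o\}\cup\ell),\ (i,A(\ell,x))\}.$$
For an incoming line $\ell$, let
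$$\mathit{hear}(\ell,x):=\{(o,\{o,e\}),\ (e,\{e,\ell_x\}),\ (\ell_x,A(\ell,x))\}.$$
By Lemma 4.5, $\mathit{tell}(ac,0)\cup\mathit{hear}(bc,0)$ satisfies $\rho'_0$, and $\mathit{tell}(bd,0)\cup\mathit{hear}(ad,0)$ satisfies $\gamma'_0$. The four implications have the following witnesses.

| $M$ satisfies | with | witness | which satisfies |
|---|---|---|---|
| $\rho'_0$ | $\mathit{Told}(ac)=\{x\}$ | $M_a\cup\mathit{hear}(bc,x+1)$ | $\rho'_1$ |
| $\rho'_1$ | $\mathit{Heard}(bc)=\{x\}$ | $M_b\cup\mathit{hear}(bc,x)\cup\mathit{tell}(ac,x)$ | $\rho'_0$ |
| $\gamma'_0$ | $\mathit{Heard}(ad)=\{y\}$ | $M_a\cup\mathit{hear}(ad,y)\cup\mathit{tell}(bd,y+1)$ | $\gamma'_1$ |
| $\gamma'_1$ | $\mathit{Told}(bd)=\{y\}$ | $M_b\cup\mathit{hear}(ad,y)$ | $\gamma'_0$ |

In the first and last rows, the retained view consists of messages to $\{o\}\cup\ell$ and to hyperarcs $A(\ell,\cdot)$, for a ready line $\ell$. So it is itself a state.

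In the middle rows, the retained view consists of messages to hyperarcs $A(\ell,\cdot)$, for an incoming line $\ell$. The added set $\mathit{hear}$ informs the outsider given by $\mathit{Heard}(\ell)$ and both members of $\ell$. They inform all remaining senders of the view.

So all four witnesses are states. In each row the retained view is unchanged, and the last column follows from Lemma 4.5.

It remains to check (4). At a state satisfying $\rho_\delta\wedge\gamma_\varepsilon$, identify singletons with their elements and define

- the *$a$-position* as $(\mathit{Told}(ac),\mathit{Heard}(ad))$;
- the *$b$-position* as $(\mathit{Heard}(bc),\mathit{Told}(bd))$.

Each is determined by the view of the respective player. By Lemma 4.5, if the first is $(x,y)$, then the second is $(x+\delta,y+\varepsilon)$. In particular, they coincide at states satisfying $\mathit{cell}$, which we call cells.

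Hence, from a cell at position $(x,y)$, the operator $\mathsf X$ inspects only cells at $(x+1,y)$, and $\mathsf Y$ inspects only cells at $(x,y+1)$. By Lemma 4.4, $\alpha$ holds at a cell at $(x,y)$ iff $f(x,y)=1$. So every cell at $(x,y)$ satisfies $\mathsf X^u\mathsf Y^v\alpha^{f(x+u,y+v)}$ for all $u,v$. Since the window of $f$ at $(x,y)$ belongs to $W$, formula (4) holds. ∎

This brings us to the main result.

**Theorem 4.7.** *Consider the vocabulary with ten principals and one fact, and any class of finite networks that includes all those of rank at most three. Realizability in this class is undecidable, and the set of formulas valid in it is not recursively enumerable. This holds already for formulas whose only epistemic operators are the $K_i$.*

*Proof.* The formula $\Phi_W$ is computable from $W$ and uses only the operators $K_i$. By Lemmas 4.2 and 4.6, $\neg\Phi_W$ is valid in the class iff $W$ has no periodic solution. Now apply Lemma 4.1. ∎

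**Corollary 4.8.** *For this vocabulary, no computable function of a realizable formula bounds the number of outsiders needed to realize it.*

*Proof.* Such a bound would reduce realizability to checking finitely many finite models. ∎

## 5 Conclusions and related work

AWZ compare telling with forwarding, known with unknown hypergraphs, and positive with arbitrary formulas. Once the network is allowed to vary, each of these distinctions separates a decidable problem from an undecidable one. So does the step from graphs to hypergraphs of rank three. The contrast is greatest for positive formulas: a fixed number of outsiders reproduces all positive knowledge of the principals, while for arbitrary formulas there is no computable bound.

The closest earlier decidability results fix the set of players. Pacuit and Parikh (2007) prove decidability for their logic of a given communication graph. Apt and Wojtczak (2018) and van Ditmarsch, van der Hoek and Kuijer (2020) prove decidability results for logics of gossip, and the latter also give axiomatizations. Naumov and Tao (2017) axiomatize knowledge on a given network, with the protocol varying. In our problem the protocol is fixed, and the network and its population vary. Each single network is trivially decidable, yet the theory common to all of them is not recursively enumerable. We are not aware of earlier work on this problem.

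Quantification over networks is familiar from parameterized verification (Apt and Kozen, 1986). In particular, Delzanno, Sangnier and Zavattaro (2010) show that reachability is undecidable for broadcast networks of arbitrary static topology. There the input is an automaton run by every node, and the nodes simulate a computation. Here a player can only become informed and pass the fact on, and undecidability comes from the knowledge operators.

Several of our tools are borrowed. Lemma 3.1 is a bounded-morphism argument, and Theorem 3.5 uses the idea of filtration. Tiling reductions are standard for products of modal logics (Gabbay, Kurucz, Wolter and Zakharyaschev, 2003), and Knudstorp (2024) obtains a tiling reduction from a semilattice operation. In those settings propositional letters may be interpreted freely. Here there is one letter with a fixed meaning, so the predicates of the reduction have to be defined from the geometry of the network. This is the role of Lemmas 4.4 and 4.5.

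## 6 Extensions

We leave the following questions open.

- We have not tried to minimize the number of principals. Is realizability decidable for two or three of them?
- Is the doubly exponential bound of Theorem 3.5 necessary, and what is the complexity of entailment between positive formulas?
- The modal depth of $\Phi_W$ grows with $W$. For a fixed vocabulary, the alternation between $K_i$ and $\hat K_i$ is a finer measure. What is the least alternation that gives undecidability?
- In the email model of Sietsma and Apt (2013), a forward contains the message being forwarded and so reveals its route. Lemma 4.4 relies on routes being hidden. Does revealing them restore decidability?
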